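# A STRETCHED EXPONENTIAL LOWER BOUND FOR DETERMINISTIC SINK FINDING IN UNIQUE SINK ORIENTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The signs of the nondegenerate basic solutions of a complementarity problem with a uniform P-function on $R^n$ form a unique sink orientation of the $n$-cube, whose sink is the index set of the solution. We prove that, for all large $n$, every deterministic algorithm which finds the sink of an arbitrary unique sink orientation needs at least $2^{n^{1/14}}$ vertex evaluations. The best previous lower bound was $n^{\Omega(\log n)}$. Our bound concerns deterministic algorithms and general orientations. We do not show that the hard orientations are acyclic or that they come from a P-function on $R^n$.

*Key words:* Complementarity problem, Unique sink orientation, Cube tiling, Query complexity.

## 1. Introduction

Zhang and Wang [11] proved that the embedding path of a nonlinear complementarity problem exists and is unique when the function is a smooth uniform P-function. The path runs through the pieces of a piecewise smooth map, one piece for each index set. Their theorem does not say how many index sets must be examined before the right one is found.

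The standard combinatorial model for this question is the unique sink orientation (USO). It goes back to Stickney and Watson [9]. Szabó and Welzl [10] posed the problem of its query complexity and gave a deterministic algorithm with $O(1.61^n)$ evaluations. Schurr and Szabó [8] proved the deterministic lower bound $\Omega(n^2/\log n)$, which Batziou, Fearnley, Hollender and Savani [2] raised to $\Omega(n^3/\log n)$. Baligács, Disser and Mosis [1] recently proved the bound $n^{\Omega(\log n)}$, even for randomized algorithms and acyclic orientations. This left room for a quasi-polynomial algorithm.

We show that no deterministic algorithm of this kind exists: $2^{n^{1/14}}$ evaluations are necessary (Theorem 5.3). Hence the deterministic query complexity of general USOs is $2^{n^{\Theta(1)}}$.

As in [8], we answer the evaluations adversarially and use product orientations. From [1] we take two ideas: every answer should keep many certified outgoing edges, and a test on some coordinates should lead to a new hard instance on the others. Each level of the recursion in [1] loses a constant factor of the certified edges, so that only $O(\log n)$ levels are possible. We make the loss additive. The main new tool is a tree of nested regions which can be rebuilt after each evaluation without changing earlier answers (Theorem 4.1).

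## 2. Preliminaries

The problem NCP($f$) asks for $p\ge 0$ with $f(p)\ge 0$ and $p^Tf(p)=0$. The map $f$ is a uniform P-function on $R^n$ if, for some $\mu>0$, any two points $(p,q),(p',q')$ of its graph satisfy

$$\max_i\,(p_i-p_i')(q_i-q_i')\ge \mu\|p-p'\|^2. \tag{2.1}$$

We identify index sets with vertices $x\in\{0,1\}^n$. A *basic pair* for $x$ is a pair $(p,q)$ with $p_i=0$ when $x_i=0$ and $q_i=0$ when $x_i=1$. It is *nondegenerate* if $p_i\ne q_i$ for all $i$. For a continuous uniform P-function on $R^n$, every vertex has exactly one basic pair with $q=f(p)$; see [4, Section 3.5].

**Definition 2.1.**[10] *A USO is an orientation of the edges of $\{0,1\}^n$ in which every face has exactly one sink. The target $t(x)$ is obtained from $x$ by changing all coordinates whose edges leave $x$. An evaluation at $x$ returns $t(x)$.*

**Theorem 2.2.**[10] *A map $t:\{0,1\}^n\to\{0,1\}^n$ is the target map of a USO if and only if, for all $x\ne y$, there is an $i$ with $x_i\ne y_i$ and $t_i(x)=t_i(y)$.*

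**Definition 2.3.** *A P-table assigns a nondegenerate basic pair to every vertex so that (2.1) holds, with some $\mu>0$, for any two of these pairs.*

**Theorem 2.4.** *Given a P-table, put $t_i(x)=1$ if the pair of $x$ has $p_i>q_i$, and $t_i(x)=0$ otherwise. This defines a USO, whose sink is the vertex with $p,q\ge0$. Every USO arises from a P-table with entries in $\{0,\pm1\}$ and $\mu=1/(4n)$.*

**Proof.** Distinct vertices have distinct vectors $p$. The product in (2.1) is zero if $x_i=x_i'$, and equals $(p_i-q_i)(p_i'-q_i')$ otherwise. So Theorem 2.2 applies, and $t(x)=x$ means $p,q\ge0$. Conversely, choose $p_i-q_i=2t_i(x)-1$. Then the left side of (2.1) is $1$ for distinct vertices, and $\|p-p'\|^2\le4n$. □

We use the correspondence between USOs and cube tilings [7], in a form suggested by the process functions of [3]. Let $\Omega$ be the set of the four maps from $\{0,1\}$ to itself.

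**Definition 2.5.** *The tile with vertex $x$ and target $t$ is*

$$[x,t]=\{\phi\in\Omega^n:\ \phi_i(t_i)=x_i\text{ for all }i\}.$$

*Its outdegree is the number of $i$ with $x_i\ne t_i$. A tiling is a partition of $\Omega^n$ into tiles. We write $\mathcal X\sqsubseteq\mathcal Y$ if $\mathcal X\subseteq\mathcal Y$ and $\mathcal Y\setminus\mathcal X$ is a disjoint union of tiles.*

The relation $\sqsubseteq$ is transitive. A tile has $2^n$ points, and exactly one of them consists of constant maps, namely its vertex. Hence a tiling $A$ has one tile $A(x)$ for each vertex $x$. We put $A[E]=\bigcup_{x\in E}A(x)$.

The tiles $[x,t]$ and $[y,u]$ are disjoint exactly when $x_i\ne y_i$ and $t_i=u_i$ for some $i$. By Theorem 2.2, tilings and USOs are therefore the same objects. The sink is the vertex whose tile contains $\iota=(\mathrm{id},\dots,\mathrm{id})$.

Divide the coordinates into $s$ factors of equal size, and write $x=(x_1,\dots,x_s)$. Let $\alpha_z$ be tilings of one factor, indexed by *labels* $z$. Suppose the label $a(x,\sigma)$ depends only on $x_1,\dots,x_{\sigma-1}$. Then

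$$A(x)=\prod_{\sigma=1}^s\alpha_{a(x,\sigma)}(x_\sigma) \tag{2.2}$$

is a tiling, since two of these tiles are disjoint in the first factor where their vertices differ. We call it a *forward* tiling. Reversing the order of the factors gives a *backward* tiling. If the factors are single coordinates we speak of *bit tilings*; a label is then just a target bit.

## 3. The Passage from One Tiling to Another

An adversary must keep the tiles it has already shown while changing the rest of the tiling. This section gives the two constructions needed for that.

**Theorem 3.1.** *Suppose that, for each ordered pair of labels $z,z'$, a relation $\to$ on the vertices of a factor is given such that*

$$\alpha_z[E]\sqsubseteq\alpha_{z'}[E^+]\quad\text{for all }E,\qquad E^+=\{\eta:\ \xi\to\eta\text{ for some }\xi\in E\}. \tag{3.1}$$

*Let $A$ be a forward and $B$ a backward tiling. Write $x_\sigma\to y_\sigma$ for the relation belonging to the label of $(x,\sigma)$ in $A$ and the label of $(y,\sigma)$ in $B$. For a set $H$ of vertices and $0\le j\le s$, put*

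$$Z_j=\{y:\ \text{some }x\in H\text{ has }x_\sigma=y_\sigma\text{ for }\sigma\le j\text{ and }x_\sigma\to y_\sigma\text{ for }\sigma>j\}. \tag{3.2}$$

*Then $H=Z_s\subseteq\dots\subseteq Z_0$ and $A[H]\sqsubseteq B[Z_0]$. The same holds with the order of the factors reversed.*

**Proof.** Let $T_j$ be the tiling that uses $A$ on the first $j$ factors and $B$ on the others. Thus $T_s=A$ and $T_0=B$.

Fix the contents of all factors except the $j$-th. On this fibre, $T_j$ and $T_{j-1}$ have one and the same tile outside factor $j$. In factor $j$ they use fixed tilings $\alpha_z$ and $\alpha_{z'}$. By (3.2), if $Z_j$ meets the fibre in $E$, then $Z_{j-1}$ meets it in $E^+$. Applying (3.1) on every fibre gives $T_j[Z_j]\sqsubseteq T_{j-1}[Z_{j-1}]$. Comparing constant points gives $Z_j\subseteq Z_{j-1}$, and transitivity completes the proof. □

For bit tilings, let $\to$ be equality when the two targets agree, and the full relation when they differ. Then (3.1) holds, and we obtain

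$$A[H]\sqsubseteq\text{the union of the tiles of }B\text{ that meet }A[H] \tag{3.3}$$

for any two bit tilings of opposite directions.

A *clause* is a partial map $C$ from the coordinates to $\{0,1\}$, and its size is that of its domain. The tile $[x,t]$ *carries* $C$ if $t_i=C(i)\ne x_i$ throughout the domain. It *respects* $C$ if there is no $i$ with $x_i=t_i=C(i)$. If one tile carries $C$, then every tile meeting it respects $C$. The next lemma is a variant of the weighted majority argument [6].

**Lemma 3.2.** *Let $\mathcal C$ be a family of at most $e^L$ clauses on $d$ coordinates, each of size at least $\ell$. Let $0<\gamma\le\frac12$, $0\le\delta\le\frac12$ and $M=2L+4\gamma\delta d$. There are a bit tiling of any prescribed direction and a family $\mathcal C'$ of clauses of size at least $\ell-M/\gamma$ such that every tile of the tiling that respects a member of $\mathcal C$ carries a member of $\mathcal C'$. If $\delta>0$, then $|\mathcal C'|\le(d+1)^{M/\delta}$.*

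**Proof.** We define the target of $x$ coordinate by coordinate in the prescribed direction. Initially every clause is alive with weight $1$. At coordinate $i$, let $f_b$ be the fraction of the alive weight with $C(i)=b$.

If no clause is alive or $\max(f_0,f_1)<\delta$, we *skip* the coordinate and put $t_i=0$. Otherwise we put $t_i=b$, where $f_b$ is the larger fraction. If then $x_i\ne b$, we *collect* $(i,b)$. If $x_i=b$, we *delete* all clauses with $C(i)=b$. After a skip or a deletion, the weight of every alive clause defined at $i$ is multiplied by $1+\gamma$.

A skip multiplies the total weight by at most $1+2\gamma\delta$. A deletion multiplies it by at most $1-f_b+\gamma f_b\le1-\delta/2$.

Suppose the tile of $x$ respects $C\in\mathcal C$, so that $C$ stays alive. Let $k$ be the number of deletion steps, and let $j$ be the number of coordinates in the domain of $C$ where nothing is collected. Then

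$$e^{\gamma j/2}\le(1+\gamma)^j\le e^{L+2\gamma\delta d-\delta k/2},$$

so $\gamma j+\delta k\le M$. The collected pairs form a clause of size at least $\ell-j$, carried by the tile. Let $\mathcal C'$ consist of these clauses. Each is determined by the set of the $k$ deletion coordinates, which gives the bound on $|\mathcal C'|$. □

From now on $K$ is a sufficiently large integer, and

$$d=\lceil K^3\ln^3K\rceil,\quad r=10K^4,\quad s=5K^3r,\quad \rho=3Kr,\quad m=4K^3. \tag{3.4}$$

**Theorem 3.3.** *Let $\alpha_z$ be forward bit tilings on $d$ coordinates, and let $\ell\le d$. Let $P_z$ be a set of vertices of outdegree at least $\ell$ in $\alpha_z$, and let $P$ be any set of vertices. Suppose $|P|+\sum_z|P_z|\le e^{2K}$. Then there is a forward bit tiling $\alpha$ whose set $G$ of vertices of outdegree at least $\ell-d/(2K)$ satisfies*

$$P\subseteq G,\qquad \alpha_z[P_z]\sqsubseteq\alpha[G]\quad\text{for all }z.$$

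**Proof.** Each tile $\alpha_z(\xi)$ with $\xi\in P_z$ carries a clause of size at least $\ell$. Apply Lemma 3.2 to these clauses with $L=2K$ and $\gamma=\delta=\sqrt{2K/d}$. We get a backward bit tiling $\beta$ and at most $(d+1)^{9\sqrt{Kd}}$ clauses of size at least $\ell-9\sqrt{Kd}$.

For each $\xi\in P$, add the clause $i\mapsto1-\xi_i$, which is respected by every tile with vertex $\xi$. Apply Lemma 3.2 again with $\gamma=\frac12$ and $\delta=0$ to get a forward bit tiling $\alpha$. The total loss in size is

$$O(\sqrt{Kd}\ln d)=O(K^2\ln^{5/2}K),$$

which is less than $d/(2K)$. Hence $P\subseteq G$.

Let $\mathcal B_z$ be the union of the tiles of $\beta$ meeting $\alpha_z[P_z]$. Each of these tiles carries a clause from the first application. So every tile of $\alpha$ meeting $\mathcal B_z$ has its vertex in $G$. Using (3.3) twice, we get $\alpha_z[P_z]\sqsubseteq\mathcal B_z\sqsubseteq\alpha[G]$. □

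## 4. The Existence and the Persistence of Nested Regions

A *segment* is a factor of $d$ coordinates, and a *block* consists of $s$ segments. Let $V=\{0,1\}^{sd}$ be the vertex set of a block.

Consider the complete binary tree of height $K$, with leaves of height $0$. Write $c\preceq w$ if $c=w$ or $c$ is a descendant of $w$. The nodes are *created* one at a time, each after its children. Between creations, an opponent may *announce* or *fix* vertices of $V$. Each of these two requests is made at most $m2^K$ times in all.

**Theorem 4.1.** *For the created nodes one can maintain sets $H_w\subseteq V$, regions $\mathcal H_w\subseteq\Omega^{sd}$ and tilings $U_{cw}$ $(c\preceq w)$ with the following properties.*

(1) *If $c\preceq z\preceq w$, then $H_c\subseteq H_w$ and $\mathcal H_c\subseteq\mathcal H_w$. The tile $U_{cw}(y)$ lies in $\mathcal H_z$ if $y\in H_z$, and is disjoint from $\mathcal H_z$ otherwise.*

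(2) *$\iota\notin\mathcal H_w$.*

(3) *A vertex announced before the creation of $w$ always belongs to $H_w$.*

(4) *If $y$ is fixed when $c\preceq w$ already exist, then neither the truth of $y\in H_w$ nor the tile $U_{cw}(y)$ changes afterwards.*

We first describe the construction and then verify these properties.

**Labels.** The labels are the nodes. On its creation, a node $w$ of height $k$ receives a forward bit tiling $\alpha_w$ of a segment. Let $G_w$ be its set of vertices of outdegree at least $d(1-\frac{k+1}{2K})$. A segment with label $w$ is *good* if its content lies in $G_w$, and *bad* otherwise. The sink of $\alpha_w$ is bad.

At the same time we choose, for every proper descendant $z$, a set $P_{zw}\subseteq G_z$ with

$$\alpha_z[P_{zw}]\sqsubseteq\alpha_w[G_w].$$

Put $P_{ww}=G_w$, and $P_{zw}=\emptyset$ for all $z\not\preceq w$. For $z\preceq w$, choose a tiling $\beta_{zw}$ that agrees with $\alpha_z$ on $P_{zw}$ and with $\alpha_w$ outside $G_w$. These data are never changed.

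For the labels $z,w$, define

$$\xi\to\eta\quad\text{unless}\quad \xi\in P_{zw}\text{ and }\eta\notin G_w. \tag{4.1}$$

This relation satisfies (3.1). If $\emptyset\ne E\subseteq P_{zw}$, then $E^+=G_w$, and the difference is filled with tiles of $\beta_{zw}$. If $E\not\subseteq P_{zw}$, then $E^+$ contains all vertices, and the difference is filled with tiles of $\alpha_z$.

**Block tilings.** Every node $w$ has a tiling $A_w$ of the form (2.2), with the segments as factors. It is forward if the height of $w$ is even, and backward if it is odd. Its label at the *position* $(y,\sigma)$ is denoted by $a_w(y,\sigma)$. Initially all labels are $w$, and some will change later.

The node also has a growing set $X_w\subseteq V$ of *pinned* vertices, some of which are called *sources*. When its parent is created, $w$ receives a set $R_w$ of at most $r$ segments. We use the following terms at the node $w$.

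- A position $(y,\sigma)$ is *pinned* if some vertex of $X_w$ agrees with $y$ on all segments preceding $\sigma$ in the order of $A_w$.
- A segment is *frozen* if it belongs to a set $R_z$, already chosen, with $z\succeq w$.
- A position is *settled* if it is pinned or its segment is frozen. Otherwise it is *loose*.

Labels change in only one way: when a node $u$ is created, every loose position at a descendant of $u$ receives the label $u$. Thus $A_w$ remains forward or backward, and settled labels are permanent. Moreover, for given $w$ and $\sigma$, all unpinned positions $(y,\sigma)$ have the same label.

The segments at which $y$ has a pinned position form an initial interval in the order of $A_w$. We call it the *stem* of $y$, and its last segment the *tip*. The *shape* of $y$ consists of the stem and the contents of its segments other than the tip. These contents and their labels are those of a pinned vertex. Hence there are at most $1+s|X_w|$ shapes. The shape determines all labels of $y$, and changing $y$ outside its stem does not change its shape.

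**Chains and regions.** A *chain* of length $l\ge0$ is a sequence of vertices $y^0,\dots,y^l$ at created nodes $w_0,\dots,w_l$, where $w_i$ is the parent of $w_{i-1}$ and $y^0$ is a source at $w_0$.

Step $i$ has a *conflict* in $\sigma$ if $y^{i-1}_\sigma\to y^i_\sigma$ fails for the labels of these two positions. A segment is *faulty* if some step has a conflict in it. The chain is *proper* if no step $i$ has a conflict in a segment frozen at $w_i$. It is *admissible* if it is proper and has at most $\rho l$ faulty segments. Properness involves only settled labels. Both properties are preserved by concatenation.

Let $H_w$ be the set of endpoints of admissible chains ending at $w$, and put $\mathcal H_w=A_w[H_w]$.

Let $w'$ be the parent of $w$. We take $A_w$ to be forward; otherwise reverse the numbering of the segments. Apply Theorem 3.1 to $A_w$, $A_{w'}$ and $H_w$. Adding a step without conflicts preserves admissibility, so $Z_0\subseteq H_{w'}$. Thus $H_w\subseteq H_{w'}$ and $\mathcal H_w\sqsubseteq\mathcal H_{w'}$.

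The proof of Theorem 3.1 fills the difference with the following tiles $D_w(y)$, for $y\in H_{w'}\setminus H_w$.

- If $y\notin Z_0$, then $D_w(y)=A_{w'}(y)$.
- If $y\in Z_{j-1}\setminus Z_j$, then $D_w(y)$ agrees with $A_w(y)$ before segment $j$ and with $A_{w'}(y)$ after it. Let $z,z'$ be the labels of $(y,j)$ at $w,w'$, and let $E$ be the intersection of $Z_j$ with the fibre of $y$. In segment $j$ the tile is $\beta_{zz'}(y_j)$ if $E\subseteq P_{zz'}$, and $\alpha_z(y_j)$ otherwise.

Denoting parents by primes, we obtain the tiling

$$U_{cw}(y)=\begin{cases}A_c(y), & y\in H_c,\\ D_v(y), & y\in H_{v'}\setminus H_v,\quad c\preceq v\prec w,\\ A_w(y), & y\notin H_w.\end{cases} \tag{4.2}$$

**Fixing a vertex.** A *box* at $w$ is a list of conditions, one for each segment, on the pair (label, content). We require that, for each segment and each label, some content satisfies the condition. A vertex *lies in* the box if it satisfies all conditions. It *fits* the box if it satisfies them at its settled positions. The trivial box imposes no conditions.

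To fix $y$, first pin it at every created node $w$. At each such node consider the box $\Lambda_s=\{y\}$. If the parent $w'$ exists, consider also, for $0\le j<s$ and $1\le j\le s$ respectively,

$$\Lambda_j=\{x:\ x_\sigma=y_\sigma\ (\sigma\le j),\quad x_\sigma\to y_\sigma\ (\sigma>j)\},$$

$$\Lambda_j'=\{x:\ x_\sigma=y_\sigma\ (\sigma<j),\quad x_j\notin P_{a_w(x,j),\,a_{w'}(y,j)},\quad x_\sigma\to y_\sigma\ (\sigma>j)\}.$$

The labels of $y$ are now permanent. The conditions other than equalities are met by any bad content, and by every content if the label is not yet created. So these are boxes.

If $H_w$ meets one of these boxes, choose a common vertex, pin it at $w$ and make it a source. We call it a *witness*. Otherwise record the box as *forbidden* at $w$.

The labels of $y$, together with the list of these boxes that meet $H_w$, determine whether $y\in H_w$. They also determine $D_w(y)$ whenever it is defined. Indeed, $\Lambda_j$ decides whether $y\in Z_j$, and $\Lambda'_j$ decides whether $E\subseteq P_{zz'}$.

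**Creating a node.** A node $u$ is created in three steps.

(C1) For each child $v$, choose $R_v$ as described below.

(C2) For $z\prec u$, let $P_{zu}$ consist of the good contents that occur with label $z$ in vertices pinned at proper descendants of $u$. Let $P$ consist of all segment contents of announced vertices. Obtain $\alpha_u$ from Theorem 3.3 with $\ell=d(1-\frac{k}{2K})$, where $k$ is the height of $u$.

(C3) Give the label $u$ to all positions at $u$ and all loose positions below $u$. Pin the announced vertices at $u$ and make them sources.

Each node has at most $(2s+3)m2^K$ pinned vertices and at most that many forbidden boxes. For large $K$, the size condition of Theorem 3.3 therefore holds, and each node has at most $e^K$ shapes and fewer than $e^K$ forbidden boxes.

It remains to choose $R_v$. A *pattern* consists of an upward path $w_0,\dots,w_l\preceq v$ with $l\ge1$, a shape at each of its nodes, and a forbidden or trivial box at $w_l$. Since $l+1\le K$, there are fewer than $e^{2K^2}$ patterns.

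A segment other than a tip is *obstructed* for the pattern if its contents at the positions outside the stems cannot be chosen so that it has no conflict and satisfies the condition of the box. Choose $R_v$ to contain an obstructed segment of every pattern with more than $Kr$ obstructed segments. This is possible, since $r$ independent random segments all miss such a set with probability at most

$$e^{-Kr^2/s}=e^{-2K^2}.$$

For a chain ending at or below $v$, let $\Phi$ consist of its tips and the segments frozen at $w_0$ after (C1). Then

$$|\Phi|\le K+Kr\le2Kr. \tag{4.3}$$

**Lemma 4.2.** *Consider the moment just after (C1). Suppose a proper chain ends at $w\preceq v$ in a vertex that fits $\Lambda$, where $\Lambda$ is trivial or forbidden at $w$. Then an admissible chain with the same nodes and shapes ends in $\Lambda$. This chain was also admissible before (C1).*

**Proof.** If the length is zero, all positions are pinned and the chain itself will do. Otherwise let $F$ be the set of obstructed segments of its pattern. The segments of $R_v$ are frozen at every node of the chain. So they have no conflicts and satisfy the conditions of $\Lambda$. Therefore $F\cap R_v=\emptyset$, and $|F|\le Kr$.

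In each segment outside $F\cup\Phi$, change the contents outside the stems so that there is no conflict and the condition of $\Lambda$ holds. In each segment of $F\cup\Phi$, change only the content of the endpoint, and only if that position is loose, so as to satisfy $\Lambda$.

The source, the shapes and the labels are unchanged. The chain remains proper, since a loose position of the endpoint is not frozen at $w$. It ends in $\Lambda$ and has at most $|F\cup\Phi|\le\rho$ faulty segments. Finally, (C1) only makes properness more restrictive. □

**Proof of Theorem 4.1.** Property (1) follows from (4.2). Property (3) holds because a source is an admissible chain of length zero.

*Property (4).* Call a created node a *root* while its parent has not been created. Fixing a vertex changes no label. It changes no set $H_w$ either, because an admissible chain from a new witness can be appended to an admissible chain ending at that witness. Hence the sets $H_w$, $w\preceq v$, are constant while $v$ is a root.

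A witness stays in its box and in $H_w$ forever. It remains to show that a forbidden box $\Lambda$ at $w$ never meets $H_w$. Let $v\succeq w$ be the root when $\Lambda$ is recorded. The claim holds while $v$ is a root. Just after $R_v$ is chosen, Lemma 4.2 gives

$$\text{no proper chain ends at }w\text{ in a vertex that fits }\Lambda. \tag{4.4}$$

Every later operation preserves (4.4):

- Pinning and freezing can only reduce the sets of proper chains and of fitting vertices.
- Relabelling loose positions affects neither set.
- A proper chain from a new witness extends backwards to a proper chain from an older source.
- A chain starting at a newly created node cannot end at $w$.

So $\Lambda$ never meets $H_w$, and (4) follows from (4.2).

*Property (2).* We prove by induction on $k$ that

$$\text{for a root }u\text{ of height }k,\text{ every vertex of }H_u\text{ has at most }4K^2rk\text{ bad segments}. \tag{4.5}$$

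It suffices to check this just after $u$ is created. The sources at $u$ then have no bad segments, by (C2). This also settles $k=0$.

Consider an admissible chain $y^0,\dots,y^l,y^{l+1}$ that reaches $u$ through its child $v$. Its initial part $y^0,\dots,y^l$ was proper just after (C1). For $\sigma\notin\Phi$, where $\Phi$ belongs to this initial part, let $i(\sigma)$ be the largest $i\le l$ such that $\sigma$ is in the stem of $y^i$. It exists because $y^0$ is pinned. Call $\sigma$ *safe* if it is good in $y^{i(\sigma)}$, and *unsafe* otherwise. This depends only on the shapes.

We first count the unsafe segments. Return to the moment after (C1), and apply Lemma 4.2 to the initial part and the trivial box. In the resulting admissible chain, for each unsafe $\sigma$, replace the contents at all indices $i>i(\sigma)$ by the sink of $\alpha_v$. These positions are loose and have label $v$. No conflict is introduced, since a conflict requires a good predecessor. The new endpoint is bad in all unsafe segments, and it belonged to $H_v$ while $v$ was a root. By induction, there are at most $4K^2r(k-1)$ unsafe segments.

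Now take a safe segment $\sigma$ that is not faulty in the original chain. Its content in $y^{i(\sigma)}$, with label $z$, occurs in a pinned vertex and so belongs to $P_{zu}$. After (C3), all later positions of this segment in the chain have label $u$. By (4.1) and $P_{uu}=G_u$, they are all good.

Thus every bad segment of $y^{l+1}$ is unsafe, belongs to $\Phi$, or is faulty. The number of such segments is at most

$$4K^2r(k-1)+2Kr+\rho K\le4K^2rk.$$

This proves (4.5). The sink of $A_u$ has $s=5K^3r>4K^3r$ bad segments, so $\iota\notin\mathcal H_u$. By (1), the same holds for all nodes below $u$. □

## 5. The Lower Bound

We now use $m$ blocks and write $x=(x_1,\dots,x_m)\in V^m$. A *test* on $I\subseteq\{1,\dots,m\}$ is a decision tree that inspects distinct elements of $I$ and receives a yes or no answer for each. Every outcome is marked *pass* or *stay*, and has a yes-set and a no-set.

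**Lemma 5.1.** *For every family $\mathcal F$ of at most $2^K$ subsets of $I$ there is a test with the following properties.*

(1) *The no-set of every pass outcome meets every member of $\mathcal F$.*

(2) *Every no-set has at most $2K^2$ elements.*

(3) *If every member of $\mathcal F$ omits at most $\nu$ elements of $I$, then the yes-set of every stay outcome omits at most $\nu+2K^2$.*

**Proof.** Call a member alive if it is disjoint from the current no-set. If none is alive, pass. Otherwise inspect a new element belonging to at least a fraction $1/(2K)$ of the alive members. If there is no such element, stay.

Property (1) is clear. Each negative answer multiplies the number of alive members by at most $1-1/(2K)$. So there are at most $1+2K^2\ln2\le2K^2$ negative answers. At a stay outcome, by averaging, some alive member has at most $m/(2K)=2K^2$ uninspected elements. Its other elements are in the yes-set, which gives (3). □

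Suppose that all nodes have been created. Suppose also that a test $\tau(g,I)$ on $I$ is given for every left child $g$ and every $I$. To run this test on $x$, answer yes at $b$ when $x_b\in H_g$.

The *route* of $x$ starts at the top node with $I=\{1,\dots,m\}$. At $(w,I)$, let $g$ and $\hat g$ be the left and right children of $w$, and run $\tau(g,I)$ on $x$.

- On a stay outcome, continue at $(g,I)$.
- On a pass outcome, give the *base* $c_b=g$ to each inspected block $b$. Continue at $(\hat g,I')$, where $I'$ is the set of uninspected blocks of $I$.

The route ends at a leaf, which becomes the base of all remaining blocks.

For a *level* $h\in\{0,\dots,K\}$, let $u_b(h)$ be the lowest node $\succeq c_b$ of height at least $h$. It is either $c_b$ or the node of height $h$ on the route. Put

$$C_h(x)=\{b:\ x_b\in H_{u_b(h)}\}.$$

The level $h$ *suffices* for $x$ if the following holds whenever the route stays at a test $\tau(g,I)$ with $g$ of height greater than $h$: the set $C_h(x)$ meets the no-set of every pass outcome of this test. Level $K$ always suffices. Let $h(x)$ be the least level that suffices, and define

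$$T(x)=\prod_{b=1}^m U_{c_b,\,u_b(h(x))}(x_b),\qquad C(x)=C_{h(x)}(x). \tag{5.1}$$

**Theorem 5.2.** *For any choice of the tests, $T$ is a tiling.*

**Proof.** Let $x\ne y$. We show that their tiles are disjoint, using Theorem 4.1(1).

Suppose first that at some test their outcomes differ and are not both stay outcomes. Let $\tau(g,I)$ be the first such test, and assume that $y$ passes. In every block $b$ inspected for $y$, its base is $g$. So its tile there lies inside or outside $\mathcal H_g$ according as $y_b\in H_g$ or not.

The two runs first differ at a block $b$ inspected by both. If $x$ passes, its base at $b$ is $g$. If $x$ stays and $h(x)$ is at least the height of $g$, then $c_b\preceq g\preceq u_b(h(x))$ for $x$. In both cases the two tiles in block $b$ lie on opposite sides of $\mathcal H_g$.

If $x$ stays and $h(x)$ is less than the height of $g$, then some $b\in C(x)$ is in the no-set of $y$. Here $u_b(h(x))\preceq g$. So in block $b$ the tile of $x$ lies inside $\mathcal H_g$, and that of $y$ lies outside.

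In the remaining case, $x$ and $y$ have the same route and the same bases. If $h(x)=h(y)$, their tiles belong to one product tiling. Otherwise assume $h=h(x)<h(y)$. Since $h$ suffices for $x$ but not for $y$, there is a block $b\in C_h(x)\setminus C_h(y)$. In this block the tiles lie on opposite sides of $\mathcal H_{u_b(h)}$. □

**Theorem 5.3.** *For all sufficiently large $n$, every deterministic algorithm that finds the sink of every $n$-dimensional USO makes at least $2^{n^{1/14}}$ evaluations on some USO.*

**Proof.** First let $n=msd$. We answer any $2^K$ adaptively chosen evaluations consistently with one USO, so that none of the evaluated vertices is its sink.

*The adversary.* When the $j$-th evaluation asks for $x$, perform the following round.

(a) Announce $x_1,\dots,x_m$. Create the $j$-th leaf from the left. As long as the last created node is a right child, create its parent. Then fix $x_1,\dots,x_m$.

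(b) Compute the route of $x$ and the level $h(x)$ provisionally: at a test not yet defined, stay and impose no condition on the level. Return the target of the tile (5.1), and record the route and $C(x)$.

(c) If the last created node is a left child $g$, define all tests $\tau(g,I)$ by Lemma 5.1. For $\tau(g,I)$, use the sets $C(y)\cap I$ recorded for the evaluations so far whose routes contain $(g,I)$.

The route in (b) passes only at left children created in earlier rounds. It therefore ends at one of the first $j$ leaves. Also, $h(x)$ is zero or at most the height of a created left child on the route. So all nodes used in (5.1) exist. After round $2^K$, all nodes and tests exist, and Theorem 5.2 gives a tiling $T$.

*Consistency.* Let $x$ be an evaluated vertex. By Theorem 4.1(4), the tests that existed when it was answered still have the same runs on $x$. The sets $C_h(x)$ up to its provisional level, and the returned tile, are also unchanged.

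Let $\tau(g,I)$ be a test on its provisional route that was defined after the answer. By Lemma 5.1(1), the no-set of every pass outcome meets $C(x)$. By Theorem 4.1(3), the run on $x$ has an empty no-set. Hence $x$ stays, and its provisional level satisfies the condition of this test. Lower levels still fail at the older tests. So the provisional route and level are the final ones, and the answer was the target of $T(x)$.

*No evaluated vertex is the sink.* We prove the following by induction on the height $k$ of $w$. If $x$ was answered no later than the round in which $w$ was created, and its route contains $(w,I)$, then

$$|I\setminus C(x)|\le2K^2k. \tag{5.2}$$

For a leaf this follows from Theorem 4.1(3) and (1). Let $w$ have children $g$ and $\hat g$. Note that $\hat g$ is created in the same round as $w$.

Suppose $x$ passes at $\tau(g,I)$. Then its yes-set lies in $C(x)$, and its no-set has at most $2K^2$ elements. The induction hypothesis at $\hat g$ covers the uninspected blocks, and (5.2) follows.

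Suppose $x$ stays. If it was answered no later than the round in which $g$ was created, apply the induction hypothesis at $g$. Otherwise we show that $C(x)$ contains the yes-set of a stay outcome of $\tau(g,I)$.

If $h(x)\ge k-1$, the outcome of $x$ itself has this property. If $h(x)<k-1$, run the test with the answer yes exactly on $C(x)$. The resulting no-set is disjoint from $C(x)$. Since $h(x)$ suffices, this is a stay outcome, and its yes-set lies in $C(x)$.

By the induction hypothesis at $g$, every set used to define $\tau(g,I)$ omits at most $2K^2(k-1)$ elements of $I$. So Lemma 5.1(3) gives (5.2).

The top node is created in the last round. Hence every evaluated vertex satisfies $|C(x)|\ge m-2K^3>0$. In a block of $C(x)$, its tile lies in some $\mathcal H_w$ and so does not contain $\iota$. Thus $x$ is not the sink.

*Conclusion.* An algorithm that always stops after fewer than $2^K$ evaluations could evaluate its output as well. It would then evaluate the sink within $2^K$ rounds, contrary to what we have proved. Thus $2^K$ evaluations are necessary in dimension

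$$msd=200K^{10}d=O(K^{13}\ln^3K).$$

Taking a product with a fixed USO gives the same bound in every larger dimension. For large $n$, the choice $K=\lceil n^{1/14}\rceil$ satisfies $msd\le n$. □

In the tables constructed in Theorem 2.4, the pair of a vertex is determined by the vertex and its target. So we have the following consequence.

**Corollary 5.4.** *For all sufficiently large $n$, a deterministic algorithm that finds the nonnegative pair of every P-table must read at least $2^{n^{1/14}}$ pairs in the worst case. This holds even if all entries lie in $\{0,\pm1\}$ and $\mu=1/(4n)$.*

Thus inequality (2.1), used only between basic solutions, guarantees a unique solution but cannot yield a deterministic quasi-polynomial method for finding it. We have not proved that these tables extend to uniform P-functions on $R^n$, and the corollary does not restrict methods that evaluate $f$ or its derivatives elsewhere.

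The adversary uses the actual evaluations, so the proof does not cover randomized algorithms. For those, and for acyclic orientations, the bound of [1] is not improved here. For acyclic orientations a randomized $e^{O(\sqrt n)}$ upper bound is known [5].

## References

[1] J. Baligács, Y. Disser, N. Mosis, Finding the sink of an acyclic unique sink orientation takes superpolynomial time, arXiv:2612.37748 (2026).

[2] E. Batziou, J. Fearnley, A. Hollender, R. Savani, Finding the sink takes more time: An almost cubic lower bound for finding the sink of a USO, arXiv:2612.31706 (2026).

[3] Ä. Baumeler, S. Wolf, Device-independent test of causal order and relations to fixed-points, *New J. Phys.,* **18** (2016), 035014.

[4] F. Facchinei, J.S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Vol. I (Springer, New York, 2003).

[5] B. Gärtner, The Random-Facet simplex algorithm on combinatorial cubes, *Random Struct. Alg.,* **20** (2002), 353-381.

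[6] N. Littlestone, M.K. Warmuth, The weighted majority algorithm, *Inform. Comput.,* **108** (1994), 212-261.

[7] I. Schurr, Unique Sink Orientations of Cubes, Ph.D. thesis (ETH Zürich, 2004).

[8] I. Schurr, T. Szabó, Finding the sink takes some time: An almost quadratic lower bound for finding the sink of unique sink oriented cubes, *Discrete Comput. Geom.,* **31** (2004), 627-642.

[9] A. Stickney, L. Watson, Digraph models of Bard-type algorithms for the linear complementarity problem, *Math. Oper. Res.,* **3** (1978), 322-333.

[10] T. Szabó, E. Welzl, Unique sink orientations of cubes, *Proc. 42nd IEEE Symp. on Foundations of Computer Science* (2001), 547-555.

[11] J. Zhang, D. Wang, A numerical embedding method for solving the nonlinear complementarity problem (I): Theory, *J. Comput. Math.,* **20** (2002), 257-266.
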